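# Sidney's greedy algorithm under random arrivals: Linear description and optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A job is a finite poset of uninterruptible tasks with a supermodular reward function on its ideals. One machine processes jobs of finitely many types without idling. Task durations are random, and every task may create a random set of new jobs. We prove that the expected discounted reward is maximized by a greedy rule which fixes one linear extension for each type and chooses between jobs by an index. This extends the index theorem for branching bandits to arbitrary posets and nonadditive rewards. For every reward function that is not supermodular, the statement fails after a modular perturbation. The proof also gives a complete linear description of the performance polytope in an extended space.

For the M/G/1 queue with such jobs, monotone holding costs and no feedback, we determine a nonidling policy of minimum average cost. The index is Sidney's ratio, and the linear extensions solve separate deterministic sequencing problems. A polynomial rule that ignores the arrival rates is within a factor 2 of the optimum at every load. For series–parallel posets with additive costs the factor improves to 1.63, while computing the optimum is NP-hard.

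*Keywords:* Greedy algorithm; Supermodular functions; Precedence constraints; Branching bandits; Queueing; Polyhedral combinatorics

## 1. Introduction

Half a century ago, Sidney [1] carried Smith's ratio rule [2] over to one-machine scheduling with precedence constraints: an ideal of largest weight per unit of processing time can always be scheduled first. For series–parallel posets this leads to a polynomial algorithm [3]. Schrader, Schulz and Wambach [4] asked how this greedy principle is related to supermodular functions. They gave a linear description and a greedy algorithm for the base polytopes of series–parallel posets and compatible functions. Fokkink, Lidbetter and Végh [5] later proved Sidney's decomposition theorem for monotone supermodular weights. All these results concern a fixed set of tasks.

Smith's rule has a second line of descendants, in which new work keeps appearing. It comprises the index theorems of Klimov [6], Gittins [7], Whittle [8] and Weiss [9], whose polyhedra are the extended polymatroids studied by Bertsimas and Niño-Mora [10]. In these models rewards are additive and a task is released by a single predecessor, so the precedence constraints are out-forests. More general constraints have been studied for a fixed collection of jobs (see [11,12] and [13, Chapter 4]). For nonadditive rewards, the closest result is due to Berger, Ezra, Feldman and Fusco [14]: in Pandora's problem with submodular costs, the boxes can be opened in a fixed order.

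The purpose of this paper is to join the two lines. The difficulty is that we must choose both a job and one of its available tasks, and the best task might depend on all the other jobs present. Index theorems for such problems rest on Whittle's condition [15], which assumes this dependence away. We show that supermodularity excludes it, even when every task creates further jobs.

We keep the data of [4], a poset and a supermodular function on its ideals, but read the incidence vector of a linear extension as the rewards of its tasks. The posets are arbitrary and compatibility is not needed. Tasks cannot be interrupted, although the machine may change jobs between tasks.

Section 2 introduces the model. In Section 3 we derive one valid inequality for every closure system of ideals. Section 4 proves that a greedy rule maximizes the discounted reward, that these inequalities suffice, and that supermodularity is necessary. In Section 5 we solve the average cost problem for the M/G/1 queue without feedback, by an exact reduction to one sequencing problem per job type. Section 6 treats the approximation and complexity of these problems, and Section 7 contains some remarks.

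Several tools are borrowed. The option to quit and the integral formula (6) follow Whittle [8,15], and the primal–dual argument follows [10]. The quadratic potential and the integration over levels in Section 5 are known for jobs with no choice of task [16,17]. The factor 2 without arrivals is due to [18,19] for additive weights; see [5] for supermodular weights. The main new steps are Proposition 5 and the combination of Lemma 10 with identity (11).

## 2. Notations and definitions

For a finite poset $P$, let $\mathscr I(P)$ be its lattice of ideals. A function $g:\mathscr I(P)\to\mathbb R$ is *supermodular* if $g(I\cup J)+g(I\cap J)\ge g(I)+g(J)$ for all ideals $I,J$. It is *submodular* if $-g$ is supermodular. A vector $c$ defines the *modular* function $c(I)=\sum_{e\in I}c_e$. We write $I+e$ for $I\cup\{e\}$.

We are given finitely many *types* $(P_\tau,g_\tau)$. The $P_\tau$ are disjoint nonempty finite posets whose elements are called *tasks*, and each $g_\tau$ is supermodular with $g_\tau(\emptyset)=0$. Let $\mathscr I$ be the disjoint union of the lattices $\mathscr I(P_\tau)$. We drop $\tau$ when the type is clear.

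A *job* is a copy of a type. Its *state* is the ideal $I$ of its completed tasks, and it is *finished* if $I=P$. A *move* is a pair $(I,e)$ such that $e\notin I$ and $I+e$ is an ideal. A *configuration* is a finite multiset of states, and $(X,Y)$ denotes the union of two configurations.

The move $(I,e)$ occupies the machine for a random time $0<T_e<\infty$. At its end the job enters the state $I+e$, the reward
$$\Delta(I,e)=g(I+e)-g(I)$$
is paid, and a random configuration $N_e$ of new jobs is added. The pair $(T_e,N_e)$ has an arbitrary joint distribution and is drawn independently at every execution of $e$. For example, $N_e$ may contain Poisson arrivals during the task and jobs fed back by it.

A *policy* chooses moves on the basis of the past, possibly at random. It works without idling as long as an unfinished job is present. A *stopping policy* may in addition quit for good instead of making a move.

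Rewards at time $t$ are discounted by $\alpha^t$, where $0<\alpha<1$. Put $\delta_e=\mathbb E\,\alpha^{T_e}<1$. Let $t_k$ and $X_k$ be the time and the configuration after $k$ moves. The expectation of $\alpha^{t_k}$, taken over runs with at least $k$ moves, is at most $(\max_e\delta_e)^k$. Hence all discounted sums below converge absolutely, and $t_k\to\infty$ almost surely on infinite runs.

Fix the initial configuration $X_0$ and a policy. Let $y_{I,e}$ be the expected sum of $\alpha^t$ over all times $t$ at which the move $(I,e)$ is started. The expected discounted reward is
$$\sum_{(I,e)}\delta_e\,\Delta(I,e)\,y_{I,e}.\tag{1}$$
The *performance vector* of the policy has the components $x_e=\delta_e\sum_I y_{I,e}$, the expected discounted numbers of completions. Let $B(X_0)$ be the set of all performance vectors. It is convex, since we may randomize between policies.

A *greedy rule* assigns to every unfinished state $I$ an *index* $\nu(I)$ and a move $(I,e(I))$. It always selects a job of largest index and makes the assigned move. In particular, all jobs of one type that start in the state $\emptyset$ follow the same linear extension, whatever happens in between.

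## 3. Closure systems and valid inequalities

A *closure system* is a family $\mathscr C\subseteq\mathscr I$ which contains every $P_\tau$ and is closed under intersection within each type. The largest closure system is $\mathscr I$. The smallest is the family $\mathscr F$ of finished states.

Given $\mathscr C$, let $\bar I$ be the smallest member of $\mathscr C$ containing $I$. We call a move $(I,e)$ *$\mathscr C$-urgent* if $e\in\bar I$. Such a move does not change $\bar I$, and a state has an urgent move if and only if it is not in $\mathscr C$. A stopping policy *clears* $\mathscr C$ if it makes only urgent moves and quits exactly when none is left. Thus the policies are the stopping policies that clear $\mathscr F$.

**Lemma 1.** *Let $\mathscr C$ be a closure system. There are unique numbers $\beta_e\in[0,1]$ satisfying*
$$\beta_e=\mathbb E\,[\alpha^{T_e}\theta_{\mathscr C}(N_e)],\qquad\text{where}\quad\theta_{\mathscr C}(X)=\prod_{I\in X}\ \prod_{e\in\bar I\setminus I}\beta_e.\tag{2}$$
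*If a stopping policy starts in $X$, clears $\mathscr C$ and quits at time $\zeta\le\infty$, then $\mathbb E\,\alpha^\zeta=\theta_{\mathscr C}(X)$.*

**Proof.** The right-hand sides in (2) define a continuous map of the unit cube into itself, so a solution exists. Fix one and put
$$a_{\mathscr C}(I,e)=\theta_{\mathscr C}(I)-\beta_e\,\theta_{\mathscr C}(I+e).$$
The two terms are the products of $\beta$ over $\bar I\setminus I$ and over $\overline{I+e}\setminus I$. Hence $a_{\mathscr C}(I,e)\ge0$, with equality for urgent moves.

Let $M_k=\alpha^{t_k}\theta_{\mathscr C}(X_k)$, kept constant after quitting. If the move $(I,e)$ is made in the configuration $X_k=(I,Y)$, then (2) gives
$$\mathbb E\,[M_k-M_{k+1}\mid\text{past}]=\alpha^{t_k}\,\theta_{\mathscr C}(Y)\,a_{\mathscr C}(I,e).\tag{3}$$
Under a stopping policy that clears $\mathscr C$, the sequence $M_k$ is therefore a bounded martingale with limit $\alpha^\zeta$. This proves the second claim. It also determines $\theta_{\mathscr C}$, and with it $\beta$. □

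Put $b_{\mathscr C}=\theta_{\mathscr C}(X_0)-\theta_{\mathscr F}(X_0)$, and let $\mathbb P(X_0)$ be the polytope defined by
$$\begin{aligned}
\sum_{(I,e)}a_{\mathscr C}(I,e)\,y_{I,e}&\ge b_{\mathscr C}\quad\text{for all closure systems }\mathscr C,\\
\sum_{(I,e)}(1-\delta_e)\,y_{I,e}&=b_{\mathscr I},\qquad y\ge0 .
\end{aligned}$$
This polytope does not depend on the functions $g_\tau$.

**Proposition 2.** *The vector $y$ of every policy lies in $\mathbb P(X_0)$. The inequality for $\mathscr C$ is tight if the policy makes a $\mathscr C$-urgent move whenever one is available.*

**Proof.** Let $\zeta\le\infty$ be the time at which all jobs are finished. Then $M_k\to\alpha^\zeta$, and $\mathbb E\,\alpha^\zeta=\theta_{\mathscr F}(X_0)$ by Lemma 1. So the right-hand sides of (3) have expected sum $b_{\mathscr C}$. The inequality follows from $\theta_{\mathscr C}(Y)\le1$ and $a_{\mathscr C}\ge0$.

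Under the stated condition, every move has $a_{\mathscr C}(I,e)=0$ or $\theta_{\mathscr C}(Y)=1$, which gives equality. For $\mathscr C=\mathscr I$ the condition is void and $a_{\mathscr C}(I,e)=1-\delta_e$. □

## 4. Optimization

We obtain a dual solution from a family of stopping problems. Given a *price* $r\in\mathbb R$, charge a stopping policy the amount $r(1-\mathbb E\,\alpha^\zeta)$, where $\zeta$ is its quitting time. Equivalently, a move started at time $t$ has the expected net gain $\alpha^tR_r(I,e)$, where
$$R_r(I,e)=\delta_e\Delta(I,e)-r(1-\delta_e).$$
Let $U_r(X)$ be the largest expected net gain from $X$.

We use the following standard facts on discounted dynamic programs with countably many states, finite action sets and bounded rewards [20]. The function $U_r$ is the unique bounded solution of
$$U_r(X)=\max\Big\{0,\ \max_{X=(I,Y),\ (I,e)\text{ a move}}\big(R_r(I,e)+\mathbb E\,[\alpha^{T_e}U_r(I+e,N_e,Y)]\big)\Big\}.\tag{4}$$
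Every bounded function satisfying (4) with "$\ge$" is an upper bound on $U_r$. A stopping policy that always attains the maximum in (4) is optimal, and the first decision of a deterministic optimal stopping policy attains it.

**Lemma 3.** $U_r(X)\le U_r(X,Y)\le U_r(X)+U_r(Y)$.

**Proof.** For the first inequality, ignore the jobs in $Y$. For the second, label every job according to whether it descends from $X$ or from $Y$. On labelled configurations, the function $U_r(X)+U_r(Y)$ satisfies (4) with "$\ge$". Indeed, it is nonnegative, a move in the first part yields at most $U_r(X)+\delta_eU_r(Y)$, and the second part is symmetric. □

For ideals $I\subseteq J$, let $I|J$ denote a job in state $I$ which may only execute tasks of $J$. The jobs it creates are unrestricted. Equation (4) and Lemma 3 remain valid in the presence of such jobs. The next lemma is the only place where the proof of Theorem 6 uses supermodularity.

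**Lemma 4.** *Let $I$ and $J$ be ideals of the same type.*

(i) *If $I\subseteq J$, then $U_r(I,Y)\le U_r(I|J,\,J,\,Y)$.*

(ii) $U_r((I\cap J)|I,\,Y)\le U_r(J,Y)$.

**Proof.** In both cases we imitate a stopping policy for the left-hand side by executing the same tasks at the same times, with the same outcomes. The charges then agree. If $G(t)$ is the undiscounted reward collected up to time $t$, the discounted reward is $|\ln\alpha|\int_0^\infty\alpha^tG(t)\,dt$. So it suffices to show that the imitation never has a smaller $G(t)$.

(i) Execute the tasks of $J$ in the job $I|J$ and the other tasks in the job $J$. When the original job is in state $K$, the two jobs are in the states $K\cap J$ and $K\cup J$. Thus all moves are feasible, and
$$g(K)-g(I)\le[g(K\cap J)-g(I)]+[g(K\cup J)-g(J)].$$

(ii) When the original job is in state $K$, where $I\cap J\subseteq K\subseteq I$, the imitating job is in state $K\cup J$. Since $K\cap J=I\cap J$, we have $g(K)-g(I\cap J)\le g(K\cup J)-g(J)$. □

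**Proposition 5.** *For every $r$, the family $\mathscr C_r=\{I\in\mathscr I:U_r(I)=0\}$ is a closure system. From every configuration, some optimal stopping policy clears $\mathscr C_r$.*

**Proof.** Finished states lie in $\mathscr C_r$. If $I,J\in\mathscr C_r$ have the same type, Lemmas 4 and 3 give
$$U_r(I\cap J)\le U_r((I\cap J)|I,\ I)\le U_r(J,I)\le U_r(J)+U_r(I)=0.$$
So $\mathscr C_r$ is a closure system.

If all states of $X$ lie in $\mathscr C_r$, then $U_r(X)=0$ by Lemma 3, and quitting attains the maximum in (4). Otherwise $U_r(X)>0$. Let $X^*$ arise from $X$ by replacing every job $I$ by $I|\bar I$. Apply Lemma 4(i) to each job in turn, and use Lemma 3 to remove the additional jobs $\bar I$. This gives $U_r(X)\le U_r(X^*)$.

A deterministic optimal stopping policy for $X^*$ is feasible for $X$, and hence optimal for $X$. Its gain is positive, so it starts with a move, and this move is urgent. Thus an urgent move attains the maximum in (4). Making these choices in every configuration proves the claim. □

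Write $\theta_r$ and $a_r$ for the functions belonging to $\mathscr C_r$. As a function of $r$, the value $U_r(X)$ is a supremum of nonincreasing affine functions. By Proposition 5 and Lemma 1, one of those attaining the supremum at $r$ has slope $-(1-\theta_r(X))$. This slope is therefore a subgradient. Since $U_r(X)=0$ for large $r$,
$$U_r(X)=\int_r^\infty(1-\theta_s(X))\,ds.\tag{5}$$

For an unfinished state $I$ we define
$$\nu(I)=\min\{r:U_r(I)=0\}.$$
This number is finite, because $R_r>0$ when $r$ is sufficiently negative. Put $\nu(P_\tau)=-\infty$, so that $\mathscr C_r=\{I:\nu(I)\le r\}$. Let $r_1>\dots>r_m$ be the finite values of $\nu$, and let $r_{m+1}=r_m-1$. For $r\le r_1$, equation (5) becomes
$$U_r(X)=\int_r^{r_1}\Big(1-\prod_{I\in X}\theta_s(I)\Big)\,ds.\tag{6}$$

If $\nu(I)=r_j$, choose $e(I)$ such that $(I,e(I))$ is $\mathscr C_{r_{j+1}}$-urgent and attains the maximum in (4) for the single job $I$ at the price $r_{j+1}$. The proof of Proposition 5 provides such a move.

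**Theorem 6.** *For arbitrary posets $P_\tau$ and supermodular functions $g_\tau$, the greedy rule given by $\nu$ and $e(\cdot)$ maximizes the expected discounted reward from every initial configuration $X_0$, however ties are broken. Its vector $y$ maximizes (1) over $\mathbb P(X_0)$.*

**Proof.** Consider the slack of a move in (4) for a single job,
$$d_r(I,e)=U_r(I)-R_r(I,e)-\mathbb E\,[\alpha^{T_e}U_r(I+e,N_e)]\ \ge0.$$
Substituting (6) and using (2), we obtain for $r\le r_1$
$$d_r(I,e)=r_1(1-\delta_e)-\delta_e\Delta(I,e)-\int_r^{r_1}a_s(I,e)\,ds.\tag{7}$$
For $r=r_m$ this reads
$$\delta_e\Delta(I,e)=r_1(1-\delta_e)-\sum_{j=2}^m(r_{j-1}-r_j)\,a_{r_j}(I,e)-d_{r_m}(I,e).$$
Hence the value of (1) at any $y\in\mathbb P(X_0)$ is at most
$$r_1b_{\mathscr I}-\sum_{j=2}^m(r_{j-1}-r_j)\,b_{\mathscr C_{r_j}}.\tag{8}$$

We show that the greedy rule attains this bound. Let $\nu(I)=r_j$. For every $s<r_j$ we have $\mathscr C_s\subseteq\mathscr C_{r_{j+1}}$, so the move $(I,e(I))$ is $\mathscr C_s$-urgent and $a_s(I,e(I))=0$. By (7), the slack $d_r(I,e(I))$ is constant for $r\le r_j$. It vanishes at $r_{j+1}$, and hence at $r_m$. Thus the rule only makes moves with $d_{r_m}=0$.

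Now suppose that a $\mathscr C_s$-urgent move is available. Then some job has an index above $s$. So does the selected job, and its assigned move is $\mathscr C_s$-urgent. By Proposition 2, all inequalities used in (8) are tight. □

**Theorem 7.** *The set $B(X_0)$ is the image of $\mathbb P(X_0)$ under the map $x_e=\delta_e\sum_Iy_{I,e}$. In particular, it is a polytope, and each of its vertices is the performance vector of a greedy rule.*

**Proof.** The image contains $B(X_0)$ by Proposition 2. Let $x$ be a vertex of the image, and choose $c$ such that $x$ is the unique maximizer of $cx$. For the modular functions $g(I)=c(I)$, the objective (1) equals $cx$. By Theorem 6, a greedy rule attains $x$. The claim follows because $B(X_0)$ is convex. □

If every $P_\tau$ is a single task, closure systems correspond to sets of types. Theorems 6 and 7 then reduce to the index theorem for branching bandits [9] and its extended polymatroid [10].

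Formula (7) also yields a dual greedy algorithm. The index $\nu(I)$ is the largest $r$ at which some $d_r(I,e)$ vanishes, because a move that is optimal at the price $r$ has a positive total gain at every lower price. We start with $\mathscr C=\mathscr I$ and $d_r=-R_r$, and lower $r$ until a slack of a state in $\mathscr C$ reaches zero. We then delete all such states from $\mathscr C$, solve (2) again, and continue with the new slopes $a_{\mathscr C}$. There are at most $|\mathscr I|$ rounds.

Theorem 6 applies to $g+c$ for every modular function $c$. In this form it characterizes supermodularity.

**Theorem 8.** *Let $P$ be a poset and suppose that $g:\mathscr I(P)\to\mathbb R$ is not supermodular. Then there are a modular function $c$, deterministic durations and a second type with one task such that, for the type $(P,g+c)$ and without any new jobs, no greedy rule is optimal from all initial configurations.*

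**Proof.** Every supermodular inequality is a sum of inequalities for pairs of the form $I+u$, $I+v$. So there are moves $(I,u)$ and $(I,v)$, $u\ne v$, with
$$3\epsilon:=g(I+u)+g(I+v)-g(I)-g(I+u+v)>0.$$
Choose $c_u$ and $c_v$ so that, in state $I$, the tasks $u$ and $v$ pay $2\epsilon$ and $3\epsilon$. Then $v$ pays $0$ in state $I+u$, and $u$ pays $-\epsilon$ in state $I+v$. The second type is a task $z$ with reward $0$.

Choose a unit of time whose discount factor is $0.9$. Let $v$ and $z$ take two units and all other tasks one unit. Put $c_e=M$ on $I$ and $c_e=-M$ on $P\setminus(I+u+v)$. For large $M$, every optimal order starts with $I$ and ends with $P\setminus(I+u+v)$. So only the middle part has to be compared.

If the job $P$ is alone, the order $uv$ earns $1.8\epsilon$ and $vu$ earns $1.701\epsilon$. If $z$ is present, every order with $u$ before $v$ earns at most $1.8\epsilon$, whereas $vzu$ earns $(3\cdot0.9^2-0.9^5)\epsilon>1.83\epsilon$. No choice of $e(I)$ is optimal in both cases. □

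## 5. The single-server queue

We turn to long-run average costs. In this and the next section we make the following assumptions.

Jobs of type $\tau$ arrive in the state $\emptyset$ in independent Poisson streams of rate $\lambda_\tau>0$, and no other jobs are created. The durations $T_e$ are independent of each other and of the arrivals. They have means $p_e$ and finite second moments, and the *load* $\ell=\sum_\tau\lambda_\tau p(P_\tau)$ is less than 1. Each $g_\tau$ is supermodular and nondecreasing.

A job in state $I$, whether waiting or in service, costs
$$h(I)=g(P)-g(I)$$
per unit of time. The system starts empty. We minimize the upper limit of the expected time-average cost over all nonidling policies. For $g(I)=c(I)$ this is the weighted flow time of the tasks per unit of time. If $h=1$ on unfinished states, it is the mean number of jobs in the system.

*Sidney's ratio* of an unfinished state is
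$$\rho(I)=\max_{J\supsetneq I}\frac{g(J)-g(I)}{p(J\setminus I)},$$
where $J$ ranges over ideals. We put $\rho(P)=-\infty$. A move $(I,e)$ is a *Sidney move* if $e$ belongs to an ideal attaining $\rho(I)$. A linear extension is a *Sidney order* if all its moves are Sidney moves.

For $r\ge0$ let
$$\Gamma_r(I)=\min_{J\supseteq I}\,[\,h(J)+r\,p(J\setminus I)\,],$$
and let $\Gamma_\infty=h$. Since $h+rp$ is submodular, the minimizers form a lattice. Let $J_r(I)$ be the smallest one, and put $w_r(I)=p(J_r(I)\setminus I)$.

**Lemma 9.** (a) *If $I\subseteq K$, then $J_r(I)\subseteq J_r(K)$, with equality if $K\subseteq J_r(I)$.*

(b) *If $r\ge\rho(I)$, then $J_r(I)=I$. If $r<\rho(I)$, then $J_r(I)$ contains every ideal attaining $\rho(I)$.*

(c) *For $0\le r\le\infty$, the function $\Gamma_r$ is submodular, and $\Gamma_r(I)=\int_0^rw_s(I)\,ds$. Moreover, $w_s(I)$ is nonincreasing in $s$.*

(d) *Let $S$ attain $\rho(I)$, let $0\le r\le\infty$ and $\sigma=\min\{r,\rho(I)\}$. Then $S$ minimizes $\Gamma_r+\sigma p$ among the ideals containing $I$.*

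**Proof.** Write $h_r=h+rp$.

(a) Let $A=J_r(I)$ and $B=J_r(K)$. From $h_r(A\cup B)\ge h_r(B)$ we get $h_r(A\cap B)\le h_r(A)$, so $A\subseteq B$. If $K\subseteq A$, then $A$ is also a minimizer for $K$, so $B\subseteq A$.

(b) The first statement follows from the definition of $\rho$. Let $r<\rho(I)$, let $S$ attain $\rho(I)$, and let $A=J_r(I)$. Then $g(S)-g(S\cap A)\ge\rho(I)\,p(S\setminus A)$. If $S\not\subseteq A$, this gives $h_r(S)<h_r(S\cap A)$. Hence $h_r(A\cup S)<h_r(A)$, a contradiction.

(c) We have $\Gamma_r(I)+rp(I)=\min_{J\supseteq I}h_r(J)$. Taking the union and the intersection of two minimizers shows that this function of $I$ is submodular. As a function of $r$, the value $\Gamma_r(I)$ is concave and piecewise linear with supergradient $w_r(I)$. It equals $0$ at $r=0$ and $h(I)$ for large $r$.

(d) For $K\supseteq I$ we have
$$\Gamma_r(K)+\sigma p(K)\ge\Gamma_\sigma(K)+\sigma p(K)\ge\min_{J\supseteq I}h_\sigma(J).$$
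If $r<\rho(I)$, equality holds for $K=S$ because $S\subseteq J_r(I)$. If $r\ge\rho(I)$, it holds because $\Gamma_r(S)\le h(S)$ and $S$ attains the minimum on the right. □

The arrival rates enter through the step function
$$\ell_r=\sum_\tau\lambda_\tau\,w_r(\emptyset_\tau)\le\ell.$$
We define the cost of a move by
$$f(I,e)=p_eh(I)+\int_0^\infty\frac{\ell_r}{1-\ell_r}\Big[p_e\,w_r(I+e)+\tfrac12\mathbb E\,T_e^2\Big]dr,\tag{9}$$
and the cost $f(L)$ of a linear extension as the sum of the costs of its moves.

The function $\ell_r/(1-\ell_r)$ is nonincreasing and vanishes for large $r$. Let it drop by $\mu_j>0$ at the finitely many points $s_j>0$. By Lemma 9(c),
$$f(I,e)=p_e\Gamma_\infty(I)+\sum_j\mu_j\Big[p_e\,\Gamma_{s_j}(I+e)+\tfrac12s_j\,\mathbb E\,T_e^2\Big].\tag{10}$$
The first term alone defines the *static cost* $f_0(L)$. For modular $g$, this is the total weighted completion time of $L$.

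**Lemma 10.** *For every type, $f$ is minimized by a Sidney order. The same holds for $f_0$.*

**Proof.** Let $L$ be a linear extension with an initial ideal $I\ne P$, and let $S$ attain $\rho(I)$. Move the tasks of $S\setminus I$ directly behind $I$, keeping the order within $S$ and within its complement. We claim that the cost does not increase.

Fix $r\le\infty$ and let $F=\Gamma_r+\sigma p$ as in Lemma 9(d). Since $F$ is submodular and $S$ is a minimizer above $I$, every ideal $K\supseteq I$ satisfies
$$F(K\cap S)\le F(K),\qquad F(K\cup S)\le F(K).$$
For $e\notin I$, let $K_e^-$ and $K_e^+$ be the initial ideals just before and just after $e$. The rearrangement intersects them with $S$ if $e\in S$, and unites them with $S$ otherwise. So neither of the two sums $\sum_ep_eF(K_e^\pm)$ increases.

The sums $\sum_ep_e\,p(K_e^\pm)$ do not depend on the order. Hence neither of the sums $\sum_ep_e\Gamma_r(K_e^\pm)$ increases, and the claim follows from (10).

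Now start with a minimizer and apply the rearrangement to its initial ideals of size $0,1,2,\dots$ in turn. Each step makes the next move a Sidney move and leaves the earlier moves unchanged. □

Given a Sidney order $L_\tau$ for each type, the associated *Sidney rule* processes every job in the order $L_\tau$ of its type. At each decision it selects a job whose current state has the largest ratio $\rho$.

**Theorem 11.** *Under the assumptions of this section, the Sidney rule with the orders $L_\tau$ has the average cost $\sum_\tau\lambda_\tau f(L_\tau)$. The minimum average cost over all nonidling policies is*
$$\sum_\tau\lambda_\tau\min\{f(L):L\text{ is a linear extension of }P_\tau\},$$
*and it is attained by a Sidney rule.*

**Proof.** For a configuration $X=(I_1,\dots,I_n)$ let
$$Q(X)=\int_0^\infty\frac1{1-\ell_r}\sum_{i<j}w_r(I_i)\,w_r(I_j)\,dr.$$
Suppose that the move $(I,e)$ is made, and let $W_r$ be the sum of $w_r$ over the other jobs present. By Lemma 9(c), the expected holding cost during the move, including that of the arriving jobs, is
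$$\int_0^\infty\Big[p_e\big(w_r(I)+W_r\big)+\tfrac12\ell_r\,\mathbb E\,T_e^2\Big]dr.$$

The values $w_r$ of the arriving jobs have expected sum $p_e\ell_r$. Since arrivals are Poisson, their pairwise products have expected sum $\frac12\ell_r^2\,\mathbb E\,T_e^2$. So the expected change of $Q$ is
$$\int_0^\infty\frac{W_r\big(w_r(I+e)-w_r(I)+p_e\ell_r\big)+p_e\ell_r\,w_r(I+e)+\frac12\ell_r^2\,\mathbb E\,T_e^2}{1-\ell_r}\,dr.$$
Adding the two expressions gives
$$\mathbb E\,[\text{holding cost}+\text{change of }Q]=f(I,e)+\int_0^\infty\frac{W_r\,\big[p(J_r(I+e))-p(J_r(I))\big]}{1-\ell_r}\,dr.\tag{11}$$

The integral is nonnegative by Lemma 9(a). Under a Sidney rule it vanishes. Indeed, for $r<\rho(I)$ we have $e\in J_r(I)$, so the bracket is zero. For $r\ge\rho(I)$ all other jobs have ratio at most $r$, so $W_r=0$.

Now attach a duration to every task in advance. The busy periods and the jobs served in them are then the same for all policies. The length of a busy period and its number $Z$ of jobs have finite second moments, as in every stable M/G/1 queue whose service times do. The absolute changes of $Q$ during a busy period sum to $O(Z^2)$, so we may sum (11) over its moves. Moreover, $Q$ vanishes at both ends of the period.

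A cycle consists of an idle period and the following busy period. If its mean length is $t$, it contains on average $\lambda_\tau t$ jobs of type $\tau$. Each of them is processed along some linear extension. Conditionally on the past, the expected cost of a cycle is therefore at least $t\sum_\tau\lambda_\tau\min_Lf(L)$. Under a Sidney rule it equals $t\sum_\tau\lambda_\tau f(L_\tau)$.

The cost of a cycle is at most $Z\max h$ times the length of its busy period. This bound is integrable and independent of the policy, so the last incomplete cycle does not affect time averages. Wald's identity and the elementary renewal theorem now give the lower bound and the cost of a Sidney rule. By Lemma 10, the lower bound is attained. □

The priorities between jobs are thus independent of the arrival rates. These rates affect only the choice of one Sidney order per type, which is a shortest path problem in $\mathscr I(P_\tau)$. In particular, an optimal policy can be found in polynomial time for posets of bounded width.

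## 6. Approximation and series–parallel posets

An ideal attaining $\rho(I)$ can be found in polynomial time by submodular function minimization (cf. [5]). Hence so can a Sidney order, and no knowledge of the arrival rates is needed.

**Theorem 12.** *Under the assumptions of Section 5, the following hold.*

(i) *Every Sidney rule has at most twice the minimum average cost.*

(ii) *If each $L_\tau$ minimizes the static cost $f_0$, the factor is at most $1.63$.*

(iii) *The excess cost of a Sidney rule is bounded by a constant independent of the arrival rates. If $h>0$ on unfinished states, its ratio to the minimum tends to $1$ as $\ell\to1$.*

**Proof.** Fix a type, a Sidney order $L$, and a Sidney order $L^*$ minimizing $f$. By Theorem 11 it suffices to compare $f(L)$ with $f(L^*)$.

Let $B_0=\emptyset$, and let $B_i$ be the largest ideal attaining $\rho(B_{i-1})$, until $P$ is reached. Then $\rho(B_i)<\rho(B_{i-1})$. We claim that every Sidney order passes through all $B_i$. Let $B_{i-1}\subseteq I\subsetneq B_i$. Taking $J=B_i$ shows that $\rho(I)\ge\rho(B_{i-1})$. If $S$ attains $\rho(I)$, then
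$$g(S\cup B_i)-g(B_i)\ge g(S)-g(S\cap B_i)\ge\rho(B_{i-1})\,p(S\setminus B_i).$$
This forces $S\subseteq B_i$ and proves the claim.

Consider one block $B_i\setminus B_{i-1}$. Let $b$ be its total mean duration, let $q$ be the sum of the $p_e^2$ over it, and let $\sigma=\rho(B_{i-1})$. For $B_{i-1}\subseteq I\subseteq B_i$ put $\gamma_r(I)=\Gamma_r(I)-\Gamma_r(B_i)$. Then
$$\min\{r,\sigma\}\,p(B_i\setminus I)\ \le\ \gamma_r(I)\ \le\ \min\{r\,p(B_i\setminus I),\ \sigma b\}.\tag{12}$$
The lower bound is Lemma 9(d), and the first upper bound follows from the definition of $\Gamma_r$. The second needs proof only for $r>\sigma$. In that case $\Gamma_r(B_i)=h(B_i)$ and $\Gamma_r(I)\le h(B_{i-1})$.

With $K_e^\pm$ as in Lemma 10 and sums taken over the block, let
$$A_\infty=\sum_ep_e\gamma_\infty(K_e^-),\qquad A_r=\sum_e\big[p_e\gamma_r(K_e^+)+\tfrac12rp_e^2\big]\quad(r<\infty).$$
By (10) and $\mathbb E\,T_e^2\ge p_e^2$, the cost of a Sidney order is the sum of $A_\infty+\sum_j\mu_jA_{s_j}$ over the blocks, plus a nonnegative constant. We compare these terms one by one.

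(i) From (12) we get $\sigma b^2/2\le A_\infty\le\sigma b^2$. For $r\le\sigma$ we get $A_r=rb^2/2$ for every order. For $\sigma<r<\infty$ we get
$$\tfrac12\big[\sigma b^2+(r-\sigma)q\big]\ \le\ A_r\ \le\ \min\{\tfrac12rb^2,\ \sigma b^2+\tfrac12rq\}.\tag{13}$$
The right-hand side is at most twice the left-hand side: use its first term if $r\le2\sigma$ and its second term otherwise.

(ii) Now $A_\infty(L)\le A_\infty(L^*)$ in every block. If $\sigma=0$ or $r\le\sigma$, then $A_r$ does not depend on the order. Otherwise we scale time and cost so that $b=\sigma=1$ and $r>1$.

Cut the block of $L^*$ into pieces at the initial ideals with $J_r(I)=I$. These include both ends of the block. Let $I$ be the state after any task of a piece. By Lemma 9(a) and (b), the Sidney order stays within $J_r(I)$ until it reaches this ideal, which is therefore the end of the piece.

Let the $j$th piece have total mean duration $b_j$, and let $h$ drop by $z_j\ge0$ over it. Then $\sum_jz_j=1$, and $z_1+\dots+z_j\le b_1+\dots+b_j$ because $\sigma=1$. Hence
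$$H:=\sum_jz_j(b_1+\dots+b_j)\ \ge\ \tfrac12\Big(1+\sum_jz_j^2\Big).$$
Since $h$ is nonincreasing, we also have $A_\infty(L^*)\le H$.

Put $D=2H+r\sum_jb_j^2$. The $j$th piece contributes $b_j\sum_{k>j}z_k+\frac12rb_j^2$ to $A_r(L^*)$. Using $2\sqrt r\,b_jz_j\le z_j^2+rb_j^2$, we obtain
$$2A_r(L^*)=D-2\sum_jb_jz_j\ \ge\ D-\frac{D-1}{\sqrt r}.$$

Let $\xi=2A_r(L)$. By (13), $1\le\xi\le r$. Moreover, $\gamma_r(K_e^+)\le\gamma_\infty(K_e^-)$ and $q\le\sum_jb_j^2$, so $\xi\le2A_\infty(L)+rq\le D$. The last displayed bound is nondecreasing in $D\ge1$ and in $r\ge1$. Therefore
$$2A_r(L^*)\ge\xi-\frac{\xi-1}{\sqrt\xi}\ge\Big(1-\frac2{3\sqrt3}\Big)\xi>\frac{\xi}{1.63},$$
because $(\xi-1)\xi^{-3/2}$ is largest at $\xi=3$.

(iii) We use (9). If $J_r(\emptyset_\tau)=P_\tau$, then $w_r(I)=p(P_\tau\setminus I)$ for all $I$, and level $r$ contributes equally to all orders. Otherwise $1-\ell_r\ge\lambda_\tau\min_ep_e$, so that
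$$\frac{\lambda_\tau\ell_r}{1-\ell_r}\le\frac1{\min_ep_e}.$$
Only levels below $\max_\tau\rho(\emptyset_\tau)$ contribute, and $\lambda_\tau<1/p(P_\tau)$. This bounds $\lambda_\tau(f(L)-f(L^*))$ independently of the rates.

If $h>0$ on unfinished states, then $\ell_r=\ell$ on an interval $(0,r_0)$ independent of the rates. By (9) and Theorem 11, the minimum cost then tends to infinity as $\ell\to1$. □

For series–parallel posets and modular $g$, Lawler's algorithm [3] minimizes $f_0$, and the rearrangement of Lemma 10 turns its output into a Sidney order. So the factor 1.63 is achieved in polynomial time. The exact problem is harder than its static version.

**Proposition 13.** *Computing the minimum mean number of jobs in the queue is NP-hard, even for two series–parallel types, modular $g$ and deterministic durations.*

**Proof.** Given positive integers $a_1,\dots,a_n$, $k<n$ and $b\le\sum_ia_i$, it is NP-complete to decide whether some $k$ of the $a_i$ sum to $b$. Put
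$$M=4\Big(\sum_ia_i\Big)^2,\qquad\epsilon_i=a_i^2/M,\qquad D=kM+2b+M/2.$$

The first type $P$ consists of $n$ parallel chains $u_i<v_i$, followed by one final task of duration 1. The task $u_i$ takes $M+a_i-\epsilon_i$, and $v_i$ takes $a_i+\epsilon_i$. The second type is a single task of duration $p(P)-D>0$. In both types the last task has weight 1 and all others have weight 0. Take any positive rational rates with $\ell<1$.

Here $\Gamma_r(I)=\min\{1,\,r\,p(P\setminus I)\}$ for the first type, and the points $s_j$ are $1/p(P)$ and $s=1/(p(P)-D)$. When (10) is summed along a linear extension, only the term for $s$ depends on the order. We have $\Gamma_s(I)=s\,(p(P)-\max\{D,p(I)\})$.

Let $C_e$ be the completion time of $e$ when $L$ is processed alone, and let $q_e$ be the amount of $e$ processed before time $D$. Then
$$p_e\max\{D,C_e\}=\int_{C_e-p_e}^{C_e}\max\{D,t\}\,dt+\tfrac12(p_e^2-q_e^2).$$
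Since $\sum_eq_e=D$, the cost $f(L)$ is a known increasing affine function of
$$V(L)=\tfrac14M^2+\sum_eq_e(q_e-M).$$

A chain completed by time $D$ contributes $2\epsilon_i^2$ to this sum, and $\sum_i2\epsilon_i^2<1$. A completed task $u_i$ whose successor $v_i$ is not completed contributes more than 1. The remaining part of $V(L)$ is $(q-M/2)^2$, where $q$ is the processed amount of the task in progress at time $D$, or $q=0$ if there is none.

Suppose that $V(L)<1$. Then the tasks completed by time $D$ form whole chains, say those with $i\in A$, and $|q-M/2|<1$. But
$$q-M/2=(k-|A|)M+2\Big(b-\sum_{i\in A}a_i\Big)$$
is an integer, so it is zero. By the choice of $M$, we get $|A|=k$ and $\sum_{i\in A}a_i=b$.

Conversely, given such a set $A$, process its chains first and continue with another $u_i$. Then $V(L)<1$. The claim follows from Theorem 11. □

## 7. Remarks and open questions

Theorem 6 also applies to search problems. Take a poset of boxes with a submodular opening cost $-g$. Opening a box takes time $\epsilon$ and creates a prize whose random value $v\ge0$ comes from a finite set. A prize is a one-task job of duration 1 which pays $v(1-\alpha)/\alpha$ and recreates itself, so its index is $v$. One prize of value 0 is present at the start.

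With a fixed way of breaking ties, the rule of Theorem 6 opens the boxes in a fixed order until the best prize reaches a threshold, and then stays with this prize. There are finitely many such strategies. One of them is therefore optimal along a sequence $\epsilon\to0$, and hence for the undiscounted search problem. For finitely supported prizes, this recovers the fixed-order theorem of [14].

Our results require that tasks are not interrupted and that the outcome of a task affects the future only through its duration and the jobs it creates. They do not cover models in which partial processing reveals information about a task that must later be joined with others.

Two questions remain for series–parallel posets. First, Theorem 12 and Proposition 13 leave open whether the queueing problem has a polynomial-time approximation scheme. Second, Theorem 7 uses one variable for every move. We do not know the facets of $B(X_0)$ in the space of the tasks, or which of them take the place of the convex set constraints of [4].
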